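# Lower Bounds for Deterministic and Low-Error Distributed Facility Location with an Implicit Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inamdar, Pai and Pemmaraju (OPODIS 2018) gave constant-factor approximation algorithms for *Robust Facility Location* and *Facility Location with Penalties* that take $\tilde O(n/k)$ rounds in the $k$-machine model, even when the metric is given implicitly by a graph. These algorithms fail with probability $1/\mathrm{poly}(n)$. We show that, for $k$ up to a small power of $n$, no deterministic or Las Vegas algorithm achieves this running time with any constant ratio. Neither does any algorithm with failure probability $2^{-n^{\varepsilon}}$, for a fixed $\varepsilon>0$.

- **Lower bounds.** Fix $\alpha\ge2$ and $0<\varepsilon\le1$, and let $\gamma=\varepsilon/(\alpha^2\log(2\alpha/\varepsilon))$. With an implicit metric and messages of polylogarithmic size, an $\alpha$-approximation with failure probability at most $2^{-n^\varepsilon}$ needs $n^{1+\Omega(\gamma)}/k^2$ rounds in the $k$-machine model, and $n^{\Omega(\gamma)}$ rounds in the Broadcast Congested Clique. This holds for both problems, already on unweighted graphs with uniform opening costs and no outliers.
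- **Deterministic ratios.** For polylogarithmic $k\ge 2$, the best ratio achievable deterministically in $\tilde O(n/k)$ rounds with an implicit metric is $\Omega(\sqrt{\log n}/\log\log n)$ and $O(\log n/\log\log n)$.

The hard instances are switching networks on a high-dimensional torus. Their distances shrink by an arbitrarily large constant factor when the edge sets held by two groups of machines fit together.

## 1 Introduction

An instance of *Metric Facility Location* (FacLoc) has facilities $F$ with opening costs $f_i$, clients $C$, and a metric $d$. A nonempty set $F'\subseteq F$ has
$$\mathrm{cost}(F')=\sum_{i\in F'}f_i+\sum_{j\in C}d(j,F').$$
Charikar et al. [9] introduced two versions in which only a subset $C'\subseteq C$ pays for connections.

**Robust FacLoc:** The set $C'$ must contain at least $p$ clients.

**FacLoc with Penalties:** Every client $j\notin C'$ pays a given penalty $p_j$.

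Both versions contain FacLoc: take $p=|C|$, or make the penalties prohibitively large. Inamdar, Pai and Pemmaraju [15] studied them under two kinds of input.

**Explicit metric:** Every point knows its distances to the other points.

**Implicit metric:** The metric is the shortest path metric of a graph, and every vertex knows only its incident edges.

As usual, all input numbers are polynomially bounded integers. We use two synchronous models, both with unrestricted local computation.

**$k$-machine model [16]:** Each vertex, with its part of the input, goes to an independently and uniformly chosen machine. In each round, every machine may send $B$ bits to every other machine.

**Broadcast Congested Clique (BCC) model:** Each vertex is a processor and broadcasts $B$ bits per round.

Our main theorem holds for every $B\ge1$. Elsewhere we take $B=\Theta(\log n)$.

The implicit-metric algorithms of [15], like the earlier FacLoc algorithm of Bandyapadhyay et al. [5], follow Mettu and Plaxton [18]. They make polylogarithmically many calls to the BCC shortest path algorithm of Becker et al. [7], and so take $\tilde O(n/k)$ rounds on $k$ machines. The distance estimates of [7] are deterministic. The Mettu–Plaxton radii, however, are computed with Cohen's randomized estimator for the sizes of balls [11]. We ask whether the same running time is possible with no error, or with very small error, if a larger constant ratio is accepted.

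Earlier lower bounds do not answer this question. The $\tilde\Omega(n/k)$ bound of [5] requires every facility to learn its clients, and it does not exceed the known upper bound. Lower bounds for approximating a single distance, such as [4], cannot go beyond polylogarithmically many broadcast rounds, because of [7].

The closest results are in the distance query model. Chang [8] showed that a deterministic $O(1)$-approximation for 1-median needs $n^{1+\Omega(1)}$ queries; see Costa and Farokhnejad [12] for the case of several medians. Query bounds do not transfer to communication. With an explicit metric, for example, 1-median is solved exactly by broadcasting row sums. Deterministic counting of distinct elements is hard for small approximation factors [2], but here an algorithm may also be wrong about the radius of a ball by a large factor.

Ball-size estimation is also an obstacle for deterministic sequential graph clustering (Forster et al. [14]). Deterministic sparsification of power graphs is known with a quadratic loss in the radius (Maus, Peltonen and Uitto [17]). Robinson and Tan [19] proved polynomial lower bounds for connectivity sketches with tiny error, in a one-round model. The bounds below allow any amount of interaction.

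### 1.1 Main Results

An algorithm is given $n$ and must handle all graphs with at most $n$ vertices. It only has to tell each point whether it belongs to $F'$ and to $C'$. We say that it *runs in $T$ rounds* if, on every input, it halts within $T$ rounds with probability at least $0.99$. It has *failure probability* at most $\delta$ if, on every input, the probability that it halts with an output that is not an $\alpha$-approximation is at most $\delta$. Probabilities are over the coins and the random partition. Deterministic and Las Vegas algorithms have $\delta=0$. Logarithms are to base 2.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $\alpha\ge2$ and $0<\varepsilon\le1$, and suppose that*
$$\gamma:=\frac{\varepsilon}{\alpha^2\log(2\alpha/\varepsilon)}\ \ge\ \frac{\log\log n}{c\log n}.$$
*Consider an $\alpha$-approximation algorithm for FacLoc, Robust FacLoc or FacLoc with Penalties, with an implicit metric, that runs in $T$ rounds and has failure probability at most $2^{-n^\varepsilon}$. Then*

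- *$T\ge n^{1+c\gamma}/(k^2B)$ in the $k$-machine model, for every $k\ge2$;*
- *$T\ge n^{c\gamma}/B$ in the BCC model.*

*This holds even on unweighted graphs in which every vertex is both a client and a facility and all opening costs are equal.*

For constant $\alpha$ and $\varepsilon$, and $2\le k\le n^{c\gamma/4}$, the first bound is superlinear in $n$. In this range, therefore, the $\tilde O(n/k)$ bounds of [5, 15] cannot be derandomized at any constant ratio. We know of no earlier lower bound of $n^{1+\Omega(1)}$ bits of communication for these problems that holds for all constant ratios, even against deterministic algorithms.

Together with the simple upper bounds of Section 4, the theorem has three further consequences.

- **Failure probability.** In the BCC model, implicit FacLoc has an $n^{o(1)}$-round $O(1)$-approximation with failure probability $2^{-t}$ if and only if $t\le n^{o(1)}$.
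- **Deterministic ratios.** For polylogarithmic $k\ge2$ and an implicit metric, the best deterministic ratio in $\tilde O(n/k)$ rounds is $\Omega(\sqrt{\log n}/\log\log n)$ and $O(\log n/\log\log n)$, for all three problems.
- **Input specification.** For the same $k$, FacLoc with an explicit metric has a deterministic 3-approximation in $\tilde O(n/k)$ rounds. The two kinds of input are thus provably different.

Theorem 1 says nothing about the unicast Congested Clique or the MPC model, where one round can move an entire hard instance.

The construction places a switching network at each point of a high-dimensional torus. A path arriving from one direction can leave cheaply in only a few random directions. Even if it chooses among them as well as it can, it makes little more progress than a random walk. The connections that would let it continue *straight* consist of two halves, held by different groups of machines. If the halves fit together at most places, straight lines cross the torus quickly. Ruling this out with very high confidence requires communicating a substantial part of the edge set.

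The gap between diffusive and straight motion is the one exploited by lifted Markov chains [10, 13]. Replacing the points of a geometric graph by inner graphs is in the spirit of the obstacle product of Abboud and Bodwin [1]. The communication argument uses the conditional information method of Bar-Yossef et al. [6].

## 2 Hard Instances for Facility Location

It suffices to prove Theorem 1 for FacLoc. In this section we construct its instances and bound their optimal costs.

### 2.1 The Construction

Let $\beta=(2000\alpha)^2$, and let $L=2^\ell$ be the least power of two that is at least $(\beta/\varepsilon)^2$. Thus $\ell\ge47$ and $\ell=O(\log(2\alpha/\varepsilon))$. Put
$$m=\left\lfloor\frac{\varepsilon\log n}{2(\ell+1)}\right\rfloor,\quad S=2^m,\quad D=2^{m/\beta},\quad w=\left\lceil\frac{\log n}{\log D}\right\rceil,\quad b=\lceil200\log n\rceil .$$

A *direction* is an element of $\Sigma=\{-1,1\}^m$. A *cell* is an element of $\mathbb Z_{2L}^m$ whose coordinates all have the same parity. The cells form a group $\Gamma\supseteq\Sigma$ of order $2L^m$. Let $P=|\Gamma|S$, and let $q$ be the largest integer such that
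$$N:=|\Gamma|+3qP(w+b)\le n .$$

**Claim 2.** *Fix any constant $K\ge 10$. If $c$ is small enough and $n_0$ is large enough, then*

1. *$D=n^{\Omega(\gamma)}$, $\ \log^Kn\le D\le n^{\varepsilon/4}$, and $P\le2n^{\varepsilon/2}$;*
2. *$w\le\log n$, $\ w\ell\le L$, and $qS\le D^w$;*
3. *$qP=\Omega(n/\log n)$.*

*Proof.* The quantity rounded down in the definition of $m$ is $\Omega(\gamma\log n)$, and hence at least 1. So
$$\log D\ge\frac{\varepsilon\log n}{4\beta(\ell+1)}=\Omega(\gamma\log n).$$
For small $c$ this is at least $K\log\log n$. Also $D\le2^m\le n^{\varepsilon/4}$ and $P=2(2L)^m\le2n^{\varepsilon/2}$.

The lower bounds on $\log D$ give $w\le\log n$ and $w\le5\sqrt L(\ell+1)$. Since $\ell\ge47$, the latter implies $w\ell\le L$. Further, $qS\le n\le D^w$.

Increasing $q$ by one increases $N$ by $O(\sqrt n\log n)$. Hence $N\ge n/2$, which gives the last item. ∎

**The skeleton.** We first define a weighted graph. Each cell $u$ has a *hub* $h_u$. For each *layer* $j\in[q]$, the cell also has

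- a *port* $(j,u,\sigma)$ for every $\sigma\in\Sigma$, consisting of two vertices $\mathrm{in}(j,u,\sigma)$ and $\mathrm{out}(j,u,\sigma)$;
- a *switch* vertex $\mathrm{sw}(j,u,s)$ for every $s\in[S]$.

Every layer thus has $P$ ports. Two kinds of edges are always present.

- A *spoke* of length $w$ joins $h_u$ to every other vertex of cell $u$.
- A *track* of length 1 joins $\mathrm{out}(j,u,\sigma)$ to $\mathrm{in}(j,u+\sigma,\sigma)$.

A *slot* is a pair consisting of a port and a switch in the same cell and layer. It has two potential edges of length 1. Its *in-edge* joins the switch to the in-vertex of the port, and its *out-edge* joins the switch to the out-vertex. An instance specifies two sets $X,Y$ of slots. It contains the in-edges of the slots in $X$ and the out-edges of the slots in $Y$.

**The metric graph.** The unweighted graph $G$ is obtained from the skeleton in two steps. First, replace every spoke by a path with $w$ edges. Second, give every port vertex and every switch $b$ new neighbors, called its *leaves*, and move both ends of each in-edge and out-edge to leaves of their original endpoints. A slot therefore comes with four choices of leaves, which we call its *attachments*. The leaves are needed only to cope with the random partition.

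The graph $G$ has $N$ vertices. Every cell has the same number of them, and each is within distance $w+1$ of the hub of its cell. Distances between hubs in $G$ are at least the corresponding distances in the skeleton. Every vertex is both a client and a facility, with opening cost $NL$.

**The distribution $\mu$.** Choose all attachments independently and uniformly. Make each slot *active* independently with probability $D/S$. Give each active slot to an *owner*, Alice or Bob, by a fair coin. Alice puts each of her slots in $X$ with probability $1/2$, and Bob puts each of his in $Y$ with probability $1/2$, all independently. Under $\mu$ we always have $X\cap Y=\emptyset$.

### 2.2 Analysis of the Instances

Call a port *bridged* if one of its slots lies in $X\cap Y$. Call a layer *fast* if at most $P/w$ of its ports are not bridged.

**Lemma 3.** *If some layer is fast, then the optimal cost is at most $13NL$.*

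*Proof.* Choose a cell $u$ and directions $\sigma_0,\dots,\sigma_{\ell-1}$ independently and uniformly. Starting at $h_u$, walk in $\ell$ stages. In stage $i$, take the spoke to the out-vertex of direction $\sigma_i$ in the fast layer, follow $2^i$ tracks in that direction, and take a spoke back to a hub.

Between two consecutive tracks of a stage the walk must cross a port. A bridged port can be crossed in at most 6 steps, and any port can be crossed in $2w$ steps through the hub. Since $u$ is uniform in the group $\Gamma$, each crossed port is uniform among the $P$ ports of the layer. The expected length of the walk is therefore at most
$$2w\ell+L\,(1+6+2w/w)\le11L .$$

The sums $\sum_{i<\ell}\pm2^i$ take each odd residue modulo $2L$ exactly once. So, given $u$, the last cell of the walk is uniform among the cells of the opposite parity. Hence some hub $h_u$ has average distance at most $11L$ to the hubs of the opposite parity.

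Translation by $(1,\dots,1)$ matches each remaining hub with one of these, at distance at most $2w+1$. The average distance from $h_u$ to all vertices is thus at most $11L+3w+2\le12L$. Opening $h_u$ alone costs at most $13NL$. ∎

Call two cells *close* if their $\ell_1$-distance in the torus $\mathbb Z_{2L}^m$ is less than $mL/4$. Let $R=200\alpha L$.

**Claim 4.** *With probability at least $0.99$ under $\mu$, any two hubs whose cells are not close are at distance more than $R$.*

*Proof.* Consider walks in the skeleton with all potential edges included. Give a walk with total length $r$ and $a$ slot edges the *weight* $(D/S)^a(8D)^{-r}$. Its *displacement* $\Delta\in\mathbb Z^m$ is obtained by adding $\sigma$ for every track of direction $\sigma$ traversed from its out-vertex, and $-\sigma$ for every such track traversed the other way.

A simple path with $a$ slot edges is present with probability at most $(D/S)^a$. Indeed, the two edges of one slot are never both present, and distinct slots are active independently.

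Cut a simple path between hubs at every hub and switch that it visits, and call the pieces *moves*. The tracks form a matching, so a move has one of two forms:

- a single spoke between a hub and a switch;
- an entry edge to a port vertex, possibly the track at that vertex, and an exit edge to a hub or switch.

Fix $\tau\in\Sigma$ and let $\theta=\sqrt{2\ln D/m}$, so that $(\cosh\theta)^m\le e^{\theta^2m/2}=D$. We bound the sum of $\text{weight}\cdot e^{\theta\langle\tau,\Delta\rangle}$ over all moves from a given hub or switch.

Moves of the first form contribute at most $qS(8D)^{-w}\le1/8$.

For the second form, fix the direction of the first port vertex, and whether it is an in-vertex or an out-vertex. The entry edges to such vertices have total weight at most $1/(8S)$. From a switch, this weight is $(D/S)/(8D)$, and from a hub it is $q(8D)^{-w}$. The exit edges from any port vertex have total weight at most $1/8+(8D)^{-w}\le1/4$. The average of $e^{\pm\theta\langle\tau,\sigma\rangle}$ over $\sigma\in\Sigma$ is $(\cosh\theta)^m$. These moves therefore contribute at most
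$$2S\cdot\frac1{8S}\cdot\left(1+\frac{(\cosh\theta)^m}{8D}\right)\cdot\frac14\le\frac18 .$$

The sum over one move is thus at most $1/4$, and the sum over all finite sequences of moves from a given hub is at most 2. Consequently, the expected number of present simple paths from a given hub to a hub, with length at most $R$ and $\langle\tau,\Delta\rangle\ge mL/4$, is at most
$$2(8D)^Re^{-\theta mL/4}.$$

A path between cells that are not close has $\|\Delta\|_1\ge mL/4$, so it satisfies $\langle\tau,\Delta\rangle\ge mL/4$ for some $\tau$. There are $P$ choices for the first hub and $\tau$. The claimed event therefore fails with probability at most
$$\exp\big(\ln(2P)+R\ln(8D)-\theta mL/4\big).$$
Since $\ln D=(m/\beta)\ln2$, $D\ge8$ and $\beta=(2000\alpha)^2$, we have
$$\ln(2P)\le2m\ell,\qquad R\ln(8D)\le7\cdot10^{-5}\,\frac{mL}{\alpha},\qquad \frac{\theta mL}4\ge14\cdot10^{-5}\,\frac{mL}{\alpha}.$$
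Finally, $L\ge(2000\alpha)^4$ gives $7\cdot10^{-5}L/\alpha\ge0.14L^{3/4}\ge3\ell$. The probability is at most $e^{-m\ell}\le0.01$. ∎

**Lemma 5.** *With probability at least $0.99$ under $\mu$, every solution costs at least $50\alpha NL$.*

*Proof.* Assume the event of Claim 4. If $|F'|\ge50\alpha$, the opening costs alone suffice, so suppose that $|F'|<50\alpha$.

The torus distance from a fixed cell to a uniform cell of a given parity is a sum of $m$ independent variables in $[0,L]$, each with mean $L/2$. By Hoeffding's inequality, at most an $e^{-m/8}$ fraction of the cells are close to any fixed cell. Since $m\ge\beta$, we have $50\alpha e^{-m/8}\le1/2$.

Thus at least half of the cells are close to no cell that meets $F'$. Every vertex in such a cell is at distance at least $R-2(w+1)\ge100\alpha L$ from $F'$. The connection costs alone are at least $50\alpha NL$. ∎

## 3 Distributed Lower Bounds: Implicit Metric

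### 3.1 Two Primitives

The first primitive lets us evaluate a solution without error.

**Lemma 6** (Becker et al. [7]; also Theorem 1 in [5])**.** *For $0<\eta\le1$, there is a deterministic BCC algorithm with $\mathrm{poly}(\log n,1/\eta)$ rounds that gives every vertex a $(1+\eta)$-approximation of its distance from a source. It applies to undirected graphs with nonnegative, polynomially bounded integer weights.*

Join a new source to $F'$ by edges of weight zero. Lemma 6 then yields, in polylogarithmically many rounds, a number between $\mathrm{cost}(F')$ and $2\,\mathrm{cost}(F')$.

The second primitive concerns a single layer. It shows that a protocol that accepts disjoint sets while revealing little about them must sometimes accept a fast layer.

Let $E$ be a set of $M$ slots of one layer, containing at least $D/1000$ slots of each of its $P$ ports. Let $W\subseteq E$ be uniformly random. Given $W$, let $X\subseteq W$ and $Y\subseteq E\setminus W$ be independent and uniform. Call a pair $(x,y)$ of subsets of $E$ *fast* if all but at most $P/w$ ports have a slot in $x\cap y$.

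**Lemma 7.** *Let $Z$ be generated from $(X,Y)$ by a channel of the form*
$$\Pr[Z=z\mid x,y]=g_z(x)h_z(y),\qquad g_z,h_z\ge0,$$
*defined for all $x,y\subseteq E$. Let $\mathcal A$ be a set of values of $Z$. If $\Pr[Z\in\mathcal A]\ge1/2$ and $I(X,Y;Z\mid W)\le\kappa:=10^{-7}PD/w$, then*
$$\sum_{(x,y)\text{ fast}}\Pr[Z\in\mathcal A\mid x,y]\ \ge\ 2^{-2M-4}.$$

*Proof.* Given $W$ and $Z=z$, the sets $X$ and $Y$ are independent. Their probabilities are proportional to $g_z$ on the subsets of $W$, and to $h_z$ on the subsets of $E\setminus W$. Let $\kappa_A(W,z)$ and $\kappa_B(W,z)$ be the relative entropies of these two distributions with respect to the uniform ones. Then
$$\mathbb E[\kappa_A+\kappa_B]=I(X,Y;Z\mid W)\le\kappa.$$

Draw a fresh set $W'$ from the conditional distribution of $W$ given $(X,Y)$. Then $(W',X,Y,Z)$ has the same distribution as $(W,X,Y,Z)$. A slot lies outside $X\cup Y$ with probability $1/2$, and in that case its owner is uniform. So each slot lies in $J=W\setminus W'$ independently with probability $1/8$.

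By the Markov and Chernoff inequalities, the following hold together with probability at least $\frac12-\frac1{10}-\frac1{10}-\frac1{20}=\frac14$:

- $Z\in\mathcal A$;
- $\kappa_A(W,Z)\le10\kappa$ and $\kappa_B(W',Z)\le10\kappa$;
- every port has at least $D/16000$ slots in $J$.

Fix such an outcome, with $Z=z$. Let $\bar g$ be the average of $g_z$ over the subsets of $W$, and put
$$\mathcal X=\{x\subseteq W: g_z(x)\ge\bar g/2\}.$$
The distribution proportional to $g_z$ gives $\mathcal X$ probability at least $1/2$. If $\mathcal X$ has density $\rho$ among the subsets of $W$, the data processing inequality gives $\kappa_A(W,z)\ge\frac12\log(1/\rho)-1$. Hence $\rho\ge2^{-20\kappa-2}$. Moreover, $g_z(X)\le2^M\bar g$, so $g_z(x)\ge2^{-M-1}g_z(X)$ for all $x\in\mathcal X$.

In the same way we obtain a family $\mathcal Y$ of subsets of $E\setminus W'$, of density at least $2^{-20\kappa-2}$, on which $h_z(y)\ge2^{-M-1}h_z(Y)$.

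Now choose $x\subseteq W$ and $y\subseteq E\setminus W'$ independently and uniformly. Each slot of $J$ lies in $x\cap y$ independently with probability $1/4$. By a union bound over sets of ports,
$$\Pr[(x,y)\text{ is not fast}]\le2^P(3/4)^{PD/(16000w)}\le2^{P-250\kappa}<2^{-40\kappa-4}.$$
The last step uses $D/w\ge\log^{9}n$. Therefore $\mathcal X\times\mathcal Y$ contains a fast pair.

Write $\Phi(z)=\sum_{(x,y)\text{ fast}}g_z(x)h_z(y)$. We have shown that, with probability at least $1/4$, both $Z\in\mathcal A$ and $g_Z(X)h_Z(Y)\le2^{2M+2}\Phi(Z)$ hold. That is,
$$\frac14\le\mathbb E_{X,Y}\sum_{z\in\mathcal A}g_z(X)h_z(Y)\,\mathbf 1\!\left[g_z(X)h_z(Y)\le2^{2M+2}\Phi(z)\right]\le2^{2M+2}\sum_{z\in\mathcal A}\Phi(z).$$
This is the required inequality. ∎

### 3.2 The $k$-Machine Lower Bound

Fix an algorithm as in Theorem 1. Alice simulates $\lfloor k/2\rfloor$ machines and Bob simulates the rest. The vertices of $G$ are thus divided independently between them, and each goes to either side with probability at least $1/3$.

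**The protocol.** Alice and Bob simulate $T$ rounds, and reject if the algorithm has not halted. Otherwise they exchange the output set $F'$ and simulate Lemma 6 to estimate its cost. They accept if the estimate is at least $50\alpha NL$, where the empty set has infinite cost. On every input, this protocol communicates at most
$$\Lambda=O(Tk^2B)+n\cdot\mathrm{polylog}\,n \tag{1}$$
bits. It has the following two properties.

- **(P1)** Under $\mu$, it accepts with probability at least $0.98$, by Lemma 5.
- **(P2)** If it accepts an instance with a fast layer, then the algorithm has failed. Indeed, the output costs at least $25\alpha NL$, while the optimum is at most $13NL$ by Lemma 3.

An edge with one end on each side is known to both players. We therefore call an active slot *split* if both ends of its in-edge are on Alice's side and both ends of its out-edge are on Bob's side.

Let $\omega$ record the partition, the algorithm's coins, the attachments, the set of active slots, and the restrictions of $X$ and $Y$ to the slots that are not split. Given $\omega$, the protocol is a deterministic two-party protocol. Alice's input is $X$ restricted to the split slots, and Bob's input is $Y$ restricted to the split slots. Conditioning on $\omega$ does not change the distribution of the owners and memberships of these slots.

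Call $\omega$ *good* if every port has at most $2D$ active slots and at least $D/1000$ split slots, and the protocol accepts with probability at least $1/2$ given $\omega$.

**Claim 8.** *Under $\mu$, the outcome $\omega$ is good with probability at least $1/2$.*

*Proof.* By Hoeffding's inequality, except with probability $2ne^{-b/72}=o(1)$, every port vertex and every switch has at least $b/4$ leaves on each side. Given such a partition, the slots are split independently, each with probability at least $D/(256S)$.

Each port has $S$ slots, and $D\ge\log^{10}n$. Chernoff bounds show that the conditions on the numbers of slots hold at all ports with probability $1-o(1)$. By (P1) and Markov's inequality, the condition on acceptance fails with probability at most $0.04$. ∎

**Lemma 9.** $\Lambda>10^{-7}qPD/w$.

*Proof.* Suppose not, and fix a good $\omega$. Let $W$ be the set of split slots owned by Alice. Let $W_j,X_j,Y_j$ be the restrictions of $W,X,Y$ to the split slots of layer $j$, and let $\Pi$ be the transcript. The pairs $(X_j,Y_j)$ are independent given $W$, so
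$$\sum_{j=1}^qI(X_j,Y_j;\Pi\mid W)\le H(\Pi)\le\Lambda .$$
Hence some layer $j=j(\omega)$ has $I(X_j,Y_j;\Pi\mid W)\le10^{-7}PD/w$.

Put $Z=(\Pi,W_{-j})$, where $W_{-j}=W\setminus W_j$. Since $W_{-j}$ is independent of $(W_j,X_j,Y_j)$,
$$I(X_j,Y_j;Z\mid W_j)=I(X_j,Y_j;\Pi\mid W).$$

We can generate $Z$ from arbitrary inputs $(x,y)$ on the split slots of layer $j$, by drawing the split slots of the other layers as in $\mu$. Given $W_{-j}$, the two players' inputs in those layers are independent. The inputs that produce a given transcript form a rectangle. So this channel has the form $g_z(x)h_z(y)$. Lemma 7 applies with $M\le2DP$ and gives
$$\sum_{(x,y)\text{ fast}}\Pr[\text{the protocol accepts}\mid\omega,x,y]\ge2^{-4DP-4}. \tag{2}$$

We now define a random input that is independent of the partition and of the algorithm's coins. Draw an instance from $\mu$, and choose a layer $j$ uniformly. Redraw that layer by putting each of its active slots in $X$ with probability $1/2$ and, independently, in $Y$ with probability $1/2$.

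Define $\omega$ from the instance before the redrawing. With probability at least $1/(2q)$, the outcome $\omega$ is good and $j=j(\omega)$. In that case the layer has at most $2DP$ active slots. For each pair $(x,y)$, with probability at least $4^{-2DP}$, the redrawing produces $(x,y)$ on the split slots and leaves the other slots unchanged. This is independent of the other layers.

By (2) and (P2), the algorithm fails on this random input with probability at least
$$\frac1{2q}\cdot4^{-2DP}\cdot2^{-4DP-4}\ge2^{-8DP-5-\log n}.$$
Claim 2 gives $DP\le2n^{3\varepsilon/4}$ and $n^{\varepsilon/4}\ge\log^{10}n$, so this probability exceeds $2^{-n^\varepsilon}$. The algorithm therefore fails with probability more than $2^{-n^\varepsilon}$ on some fixed input, a contradiction. ∎

*Proof of Theorem 1 for the $k$-machine model.* Lemma 9 and Claim 2 give $\Lambda=\Omega(nD/\log^2n)$. Choose the constant $K$ in Claim 2 large enough that the second term of (1) is negligible in comparison. Then
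$$Tk^2B\ge n\sqrt D=n^{1+\Omega(\gamma)}.$$
The theorem follows for small enough $c$. ∎

### 3.3 The Broadcast Congested Clique Lower Bound

Give each vertex to Alice or Bob by a fair coin. A BCC round can be simulated with $O(nB)$ bits, so (1) holds with $TnB$ in place of $Tk^2B$. The rest of Section 3.2 is unchanged, and gives $TnB\ge n\sqrt D$. This completes the proof of Theorem 1. ∎

Both lower bounds also hold for 1-median. The proofs of Lemmas 3 and 5 show that one center has connection cost at most $12NL$ when a layer is fast, and that with probability $0.99$ under $\mu$ every center has connection cost at least $50\alpha NL$. The same protocol applies with opening costs omitted.

## 4 Distributed Upper Bounds

The algorithms in this section use standard tools. They show how much room Theorem 1 leaves.

### 4.1 Implicit Metric

**Theorem 10.** *Suppose that one of the three problems has a BCC $\alpha$-approximation that always halts within $T\ge1$ rounds and fails with probability at most $1/2$. Then, for every integer $t\ge1$, it has a $2\alpha$-approximation with failure probability at most $2^{-t}$. This algorithm runs in $\tilde O(tT)$ BCC rounds, or in $\tilde O(tTn/k)$ rounds on $k\le n$ machines.*

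*Proof.* Run the given algorithm $t$ times, broadcast the solutions, and discard the infeasible ones. Estimate each remaining cost within a factor of 2 by Lemma 6, and keep the solution with the least estimate. This fails only if all $t$ runs fail. With high probability every machine hosts $\tilde O(n/k)$ vertices, and then $k$ machines simulate a BCC round in $\tilde O(n/k)$ rounds. ∎

The FacLoc algorithm of [5] satisfies the hypothesis with constant $\alpha$ and polylogarithmic $T$. Failure probability $2^{-n^\varepsilon}$ is therefore achievable in $\tilde O(n^\varepsilon)$ BCC rounds, while Theorem 1 requires $n^{\Omega(\varepsilon/\log(2/\varepsilon))}$ rounds. This proves the first consequence listed in Section 1.1.

**Theorem 11.** *For every integer $s\ge1$, all three problems have a deterministic $O(s)$-approximation that runs in $\tilde O(n^{1+1/s}/k+k)$ rounds in the $k$-machine model.*

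*Proof.* Round the positive edge weights up to powers of two, and build the greedy $(2s-1)$-spanner [3], which has $O(n^{1+1/s})$ edges. Process the $O(\log n)$ weight classes in increasing order. Within each class, let the machines take turns.

On its turn, a machine applies the greedy rule to its edges and announces the $h$ edges it has added. This takes $O(1+h/k)$ rounds, by spreading the edges evenly over the machines and having each machine forward its share to all others.

Opening costs and penalties are announced in the same way. Every machine then runs the deterministic constant-factor algorithm of [9] on the spanner. Its metric dominates the original metric and exceeds it by a factor of at most $4s$. ∎

**Corollary 12.** *For $2\le k\le\mathrm{polylog}\,n$, the best ratio achievable deterministically in $\tilde O(n/k)$ rounds with an implicit metric is $\Omega(\sqrt{\log n}/\log\log n)$ and $O(\log n/\log\log n)$, for each of the three problems. The constant in the lower bound depends on the exponents in the polylogarithmic factors.*

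*Proof.* For the upper bound, take $s=\lceil\log n/\log\log n\rceil$ in Theorem 11.

For the lower bound, apply Theorem 1 with $\varepsilon=1$ and $\alpha=a\sqrt{\log n}/\log\log n$, where $a>0$ is a small constant. Then $\gamma\ge\log\log n/(a^2\log n)$, so
$$T\ge \frac{n(\log n)^{c/a^2}}{k^2B}.$$
For small enough $a$, this exceeds any given bound of the form $\tilde O(n/k)$. ∎

### 4.2 Explicit Metric

With an explicit metric, each facility can compute its Mettu–Plaxton radius locally. Once the radii have been broadcast, the facilities make their greedy decisions in sorted order, and each announces its decision. This simulates the 3-approximation of [18] for FacLoc deterministically in $\tilde O(n)$ rounds, which is $\tilde O(n/k)$ for polylogarithmic $k$. By Corollary 12, no constant ratio is achievable under the same conditions with an implicit metric.

## 5 Conclusion and Open Questions

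With an implicit metric, constant-factor facility location in near-linear communication requires randomness and some probability of error. This holds with or without outliers.

Two gaps remain. For deterministic $\alpha$-approximation, the total communication lies between $n^{1+\Omega(1/(\alpha^2\log\alpha))}$ and $n^{1+O(1/\alpha)}$ bits. The square in our lower bound comes from the speed of a biased random walk, so closing this gap seems to need either a different geometry or an algorithm that does better than collecting a spanner.

Second, Theorem 1 exceeds $n/k$ only when $k$ is at most a small power of $n$, which depends on $\alpha$ and $\varepsilon$. We do not know whether a deterministic $O(1)$-approximation in $\tilde O(n/k)$ rounds exists for larger $k$, for instance $k=\sqrt n$.
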